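\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mA}{\mathbf A}\newcommand{\mB}{\mathbf B}
\newcommand{\mD}{\mathbf D}\newcommand{\mE}{\mathbf E}
\newcommand{\mH}{\mathbf H}\newcommand{\mI}{\mathbf I}
\newcommand{\mJ}{\mathbf J}\newcommand{\mM}{\mathbf M}
\newcommand{\mN}{\mathbf N}\newcommand{\mP}{\mathbf P}
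\newcommand{\mQ}{\mathbf Q}\newcommand{\mR}{\mathbf R}
\newcommand{\mW}{\mathbf W}\newcommand{\mSigma}{\bm\Sigma}
\newcommand{\ve}{\bm e}\newcommand{\vf}{\bm f}\newcommand{\vg}{\bm g}
\newcommand{\vG}{\bm G}\newcommand{\vX}{\bm X}\newcommand{\vY}{\bm Y}
\newcommand{\vZ}{\bm Z}\newcommand{\vxi}{\bm\xi}
\newcommand{\veps}{\bm\varepsilon}

\title{A Short Proof of the Null Limits of Factor-Adjusted Location Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the factor-adjusted mean tests of Wang, Huang and Feng for high-dimensional time series. Their main theorem says that, under the null hypothesis, the max statistic and the sum statistic converge jointly to independent Gumbel and normal variables, so that their Cauchy combination has the nominal asymptotic level. We give a short proof that covers every factor strength and growth rate in the original statement. A deterministic inequality controls the estimated projection, a Frobenius-norm identity controls the variance estimator, and a scalar coupling reduces the problem to Gaussian noise. One integration by parts then gives normality and independence together. Strong and weak factors are treated by the same argument, and no high-dimensional central limit theorem or max-sum independence theorem is invoked.
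\end{abstract}

\section*{Highlights}
\begin{itemize}[nosep]
\item Prove the full null theorem by one argument for strong and weak factors.
\item Remove the effect of factor estimation without expanding the estimated projector.
\item Derive the normal limit and max-sum independence from a single Gaussian identity.
\end{itemize}

\section{Introduction}\label{sec:intro}

Panels in finance, macroeconomics and genomics often have more coordinates than observations. Even the question whether the mean vanishes then requires special methods, because the sample covariance matrix is singular. The usual remedy is to compute one $t$-statistic per coordinate and to aggregate them.

For independent data, two ways of aggregating are standard. Sums of squares detect dense signals \citep{BS96,SD08}, and maxima detect sparse ones \citep{CLX14}. The studentized sum is delicate when the dimension $p$ approaches the square of the sample size $n$. \citet{JL21} analyze it for Gaussian samples with general correlation, and most of their effort goes into the variance estimator. Combining the two statistics calls for their asymptotic independence, which \citet{FJLL24} prove for dependent Gaussian coordinates and \citet{CFL24} for quadratic forms in independent variables. \citet{Shi26} distils the common structure of such proofs: apply inclusion--exclusion to the exceedances, and construct for each finite set of exceedances a proxy for the sum that is independent of it.

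For time series, strong serial dependence is often carried by a few latent factors, whose loading space can be recovered from lagged autocovariances \citep{LYB11,LY12}. The work closest to ours is that of \citet{WHF26}, who project this estimated space away and apply max, sum and Cauchy combination tests to what remains. The model, the tests and the theorem proved below (their Theorem~4.1) are theirs. Their proof, the only one we know, expands the estimated projector and treats strong and weak factors separately. It then combines a martingale central limit theorem, the Gaussian approximation of \citet{CCK13}, a joint max-quadratic comparison inequality that it states without proof, and the theorem of \citet{FJLL24} applied to a ridge perturbation of the singular correlation matrix.

This paper proves the same theorem from classical inequalities, with four simplifications. First, one deterministic inequality bounds the projection error in any given direction. It is a directional form of the $\sin\Theta$ argument of \citet{Wedin72}, and we need it only for the coordinate vectors and for one random vector. Second, the variance estimator is exactly the squared Frobenius norm of an $n\times n$ matrix, an identity also used for independence testing by \citet{JZL25}. Its consistency therefore follows from the triangle inequality. Third, the innovations have independent coordinates, so the scalar Skorokhod embedding couples both statistics to their Gaussian versions at once. Fourth, Gaussian integration by parts replaces both the martingale limit theorem and the inclusion--exclusion argument, and it is indifferent to singularity. The idea of proving asymptotic independence through Stein's identity is taken from \citet{Pim22} and \citet{Tud23}; we carry out the required computation in full.

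Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the tests. Section~\ref{sec:theory} gives the assumptions and the theorem, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proof.

\section{Model}\label{sec:model}

The observations are
\[
\vY_t=\bm\mu+\mA\vf_t+\veps_t\in\R^p,\qquad t=1,\ldots,n,
\]
and the hypothesis is $H_0:\bm\mu=\bm0$. The latent factor $\vf_t$ has fixed dimension $r$, and $\veps_t$ is white noise. The loading matrix $\mA$ has orthonormal columns and rows $\bm a_1^\top,\ldots,\bm a_p^\top$. Write $\mP=\mA\mA^\top$ and $\mQ=\mI_p-\mP$.

Fix $k_0\ge1$, and let a bar denote an average over $t=1,\ldots,n$. Place the sample autocovariances side by side:
\[
\widehat\Gamma=\bigl(\widehat\Gamma_y(1),\ldots,\widehat\Gamma_y(k_0)\bigr),\qquad
\widehat\Gamma_y(k)=\frac1{n-k}\sum_{t=1}^{n-k}(\vY_{t+k}-\bar{\vY})(\vY_t-\bar{\vY})^\top .
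\]
The Lam--Yao matrix is $\widehat{\mM}=\widehat\Gamma\widehat\Gamma^\top$, with eigenvalues $\widehat\lambda_1\ge\cdots\ge\widehat\lambda_p$. Let $\widehat r$ be an estimator of $r$, for instance the eigenvalue-ratio estimator. Then $\widehat{\mP}$ is the orthogonal projector onto the $\widehat r$ leading eigenvectors of $\widehat{\mM}$, and $\widehat{\mQ}=\mI_p-\widehat{\mP}$.

\section{Methodology}\label{sec:method}

Project and studentize the data by setting
\[
\widehat{\bm U}_t=\widehat{\mQ}\vY_t,\qquad
\widehat d_i=\frac1n\sum_{t=1}^n(\widehat U_{ti}-\bar{\widehat U}_i)^2,\qquad
\widehat Z_{ti}=\frac{\widehat U_{ti}}{\widehat d_i^{1/2}},\qquad
\widehat{\vX}=\frac1{\sqrt n}\sum_{t=1}^n\widehat{\vZ}_t .
\]
Let $\widehat{\mR}$ be the sample correlation matrix of $\widehat{\vZ}_1,\ldots,\widehat{\vZ}_n$, and put $\widehat\tau=\tr(\widehat{\mR}^2)-p^2/(n-1)$. The max and sum statistics of \citet{WHF26} are
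\[
T_M=\max_{i\le p}\widehat X_i^2-2\log p+\log\log p,\qquad
T_S=\frac{\widehat{\vX}^\top\widehat{\vX}-(n-1)p/(n-3)}{(2\widehat\tau)^{1/2}} .
\]
They are referred to $F_G(x)=\exp(-\pi^{-1/2}e^{-x/2})$ and to the standard normal distribution function $\Phi$, which gives $\widehat p_M=1-F_G(T_M)$ and $\widehat p_S=1-\Phi(T_S)$. The Cauchy combination \citep{LX20} of these $p$-values is
\[
T_C=\tfrac12\tan\{\pi(\tfrac12-\widehat p_M)\}+\tfrac12\tan\{\pi(\tfrac12-\widehat p_S)\}.
\]

\section{Theoretical results}\label{sec:theory}

All limits are taken as $n,p\to\infty$. The positive constants $c,C,C_q$ do not depend on $n$ or $p$ and may change from line to line. We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}_\infty$ for the largest absolute entry, and $\norm{x}_{L^q}=(\Ee|x|^q)^{1/q}$. A family of random variables has \emph{bounded moments} if its members satisfy $\norm{x}_{L^q}\le C_q$ for every $q\ge2$. With $\mSigma_\varepsilon=\Cov(\veps_t)$, define
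\[
\mD=\diag(\mQ\mSigma_\varepsilon\mQ),\qquad
\mR=\mD^{-1/2}\mQ\mSigma_\varepsilon\mQ\mD^{-1/2},\qquad
\tau=\tr(\mR^2).
\]

\begin{assumption}[Factors and loadings]\label{ass:factor}
The process $\{\vf_t\}$ has mean zero, is weakly stationary, and has strong-mixing coefficients $\alpha_f(m)\le Ce^{-cm}$. For some $\delta\in[0,1]$, the coordinates of $p^{-(1-\delta)/2}\vf_t$ have bounded moments, and the $r$th singular value of
$W_f=\bigl(\Cov(\vf_{t+1},\vf_t),\ldots,\Cov(\vf_{t+k_0},\vf_t)\bigr)$
is at least $cp^{1-\delta}$. The loadings satisfy $\max_i\norm{\bm a_i}^2\le C/p$.
\end{assumption}

\begin{assumption}[Number of factors]\label{ass:rank}
$\Pp(\widehat r=r)\to1$.
\end{assumption}

\begin{assumption}[Idiosyncratic errors]\label{ass:noise}
We have $\veps_t=\mSigma_\varepsilon^{1/2}\vxi_t$, where the vectors $\vxi_t$ are i.i.d.\ and independent of the factor process. Their coordinates are independent, with mean zero, variance one and bounded moments. The spectrum of $\mSigma_\varepsilon$ lies in $[c,C]$, and $\max_{i<j}|R_{ij}|\le\varrho$ for a constant $\varrho<1$.
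\end{assumption}

\begin{assumption}[Growth of the dimension]\label{ass:growth}
$p=O(n^\kappa)$ for some $0<\kappa<(1/2+2\delta)^{-1}$.
\end{assumption}

\noindent\textit{Comment.}
These conditions are implied by Assumptions~4.1--4.5 of \citet{WHF26}. The growth condition is identical to theirs, and reads $\kappa<2$ when $\delta=0$. Their sub-Gaussian conditions imply bounded moments. We do not impose their cumulant and covariance summability conditions, the distinctness of the population eigenvalues, or the counting part of their extreme-value condition. The following statement thus contains their Theorem~4.1.

\begin{theorem}[Joint null limit and Cauchy calibration]\label{thm:null}
Let Assumptions~\ref{ass:factor}--\ref{ass:growth} and $H_0$ hold. Then, for all $x,y\in\R$,
\[
\Pp(T_M\le x,\ T_S\le y)\to F_G(x)\Phi(y).
\]
Moreover, $T_C$ converges in distribution to a standard Cauchy variable. The test that rejects when $T_C>\tan\{\pi(1/2-\alpha)\}$ therefore has asymptotic level $\alpha$.
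\end{theorem}

The proof compares $\widehat{\vX}$ with the oracle vector $\vX=\sqrt n\,\mD^{-1/2}\mQ\bar{\vY}$. Each difference $\widehat X_i^2-X_i^2$ consists of one term from the projection, one term from studentization, and a remainder that is uniformly $\op(p^{-1/2})$; see \eqref{eq:key}. The remainders can be summed in absolute value. Cancellation over $i$ is needed only for the two explicit terms, and in both cases it comes from counting time indices in a second moment.

\section{Conclusion}\label{sec:conclusion}

The null theory of the factor-adjusted tests needs little information about the estimated loading space: bounds on the projection error in $p+1$ directions suffice. Factor strength and dimension enter the replacement errors through the single number $p^{1/4+\delta}/\sqrt n$, which explains the exponent in Assumption~\ref{ass:growth}. We have considered only the null theorem, and not the power and bootstrap results of \citet{WHF26}.

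\appendix
\section{Appendix: Intermediate results and proofs}

Throughout, the hypotheses of Theorem~\ref{thm:null} are in force and $n$ is large. Replacing $\widehat r$ by $r$ alters the statistics only on an event of vanishing probability, so we take $\widehat r=r$. Set
\[
\theta=p^\delta/\sqrt n,\qquad \gamma=p^{1/4}\theta .
\]
Assumption~\ref{ass:growth} gives $\gamma=O(n^{-c})$. We shall use freely that
\begin{equation}\label{eq:scales}
n^{-1/2}\le\theta\le\gamma\le1,\qquad
\theta^2\le\gamma/\sqrt p\le\theta,\qquad
p/n\le\gamma\sqrt p .
\end{equation}
For a family of random variables $x_j$, write $x_j\prec a$ or $x_j=O_\prec(a)$ if $\max_j|x_j|=\Op(n^\epsilon a)$ for every $\epsilon>0$. This is a weak form of the stochastic domination notation of random matrix theory. Such bounds are uniform in all indices and can be added and multiplied. By Markov's inequality and a union bound, a family of polynomially many variables with bounded moments is $O_\prec(1)$. Finally, $x\prec\gamma a$ implies $x=\op(a)$.

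\subsection{Classical inequalities}

We quote the following textbook results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:burk} \emph{Burkholder's inequality} \citep[Chapter~2]{HH80}, combined with Minkowski's. For martingale differences $x_j$ and $q\ge2$, $\norm{\sum_jx_j}_{L^q}^2\le C_q\sum_j\norm{x_j}_{L^q}^2$.

\item\label{F:mix} \emph{Rosenthal's inequality under mixing} \citep[Section~1.4]{Dou94}. Let $x_t$ be centered and not necessarily stationary, with bounded moments and strong-mixing coefficients at most $Ce^{-cm}$. Then $n^{-1/2}\sum_{t\le n}x_t$ has bounded moments, with constants depending only on those in the hypothesis.

\item\label{F:skor} \emph{Skorokhod's embedding} \citep[Appendix~I]{HH80}. Let $x_t$ be i.i.d.\ with mean zero, variance one and all moments finite. There are a Brownian motion $\beta$ and stopping times $0=\nu_0\le\nu_1\le\cdots$ with i.i.d.\ increments such that $\beta(\nu_n)$ has the law of $\sum_{t\le n}x_t$, $\Ee\nu_1=1$, and $\Ee\nu_1^q\le C_q\Ee|x_1|^{2q}$ for $q\ge1$. We pair it with the \emph{Burkholder--Davis--Gundy inequality} \citep[Chapter~IV]{RY99}: $\norm{\int h\,d\beta}_{L^{2q}}^2\le C_q\norm{\int h^2\,ds}_{L^q}$ for predictable $h$.

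\item\label{F:comp} \emph{The two-sided normal comparison inequality} \citep[Sections~4.2 and~11.1]{LLR83}. If $\vG\sim N_p(\bm0,\mR)$, $R_{ii}=1$ and $\max_{i<j}|R_{ij}|\le\varrho<1$, then for $u>0$
\[
\bigl|\Pp(\norm{\vG}_\infty\le u)-\{2\Phi(u)-1\}^p\bigr|
\le C(\varrho)\sum_{i<j}|R_{ij}|\exp\Bigl(-\frac{u^2}{1+|R_{ij}|}\Bigr).
\]
Both sides are continuous in $\mR$, which may therefore be singular.
\end{enumerate}

Suppose that $(x_j,y_j)$, $j\le p$, are independent pairs of centered variables with $\norm{x_j}_{L^{2q}}\le a$ and $\norm{y_j}_{L^{2q}}\le b$. For deterministic $\bm u$ and $\mH$, \ref{F:burk} gives
\begin{equation}\label{eq:forms}
\norm{\bm u^\top\bm x}_{L^q}\le C_q\,a\norm{\bm u},\qquad
\norm{\bm x^\top\mH\bm y-\Ee\,\bm x^\top\mH\bm y}_{L^q}\le C_q\,ab\norm{\mH}_F .
\end{equation}
The first bound is immediate. For the second, use the martingale differences
$H_{jj}(x_jy_j-\Ee x_jy_j)+x_j\sum_{l<j}H_{jl}y_l+y_j\sum_{l<j}H_{lj}x_l$
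and bound the inner sums by the first.

\subsection{Moment consequences of the assumptions}

Put $\mB=\mD^{-1/2}\mQ\mSigma_\varepsilon^{1/2}$ and $\mH=\mB^\top\mB$, so that $\mR=\mB\mB^\top$. Since $D_{ii}\asymp\norm{\mQ\ve_i}^2=1-\norm{\bm a_i}^2$, where $\ve_i$ is the $i$th coordinate vector, we have
\[
D_{ii}\asymp1,\qquad \norm{\mB}\le C,\qquad \tr\mH=p,\qquad p\le\tau=\norm{\mH}_F^2\le Cp .
\]
The oracle residuals are $\vZ_t=\mD^{-1/2}\mQ\vY_t=\mB\vxi_t$. Define
\[
\vX=\sqrt n\,\bar{\vZ},\qquad
\bm v=\mD^{-1/2}\vX,\qquad
V_i=\frac1n\sum_{t=1}^n(Z_{ti}^2-1),\qquad
w_{st}=\vZ_s^\top\vZ_t-p\,1_{\{s=t\}} .
\]
The population counterpart of $\widehat\Gamma$ is $\Gamma=\mA W_f(\mI_{k_0}\otimes\mA^\top)$. Let $\mE=\widehat\Gamma-\Gamma$.

\begin{lemma}[Entrywise bounds]\label{lem:entry}
The variables $Y_{ti}$, $Z_{ti}$ and $w_{st}/\sqrt p$ have bounded moments. Each of
\[
\bar Y_i,\qquad \bar Z_i,\qquad V_i,\qquad
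\frac1n\sum_{t=1}^nY_{tj}Z_{ti}-\Ee Y_{1j}Z_{1i},\qquad \norm{\mE}_\infty
\]
is $O_\prec(n^{-1/2})$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:forms}, since $\norm{\bm a_i^\top\vf_t}_{L^q}\le C_qp^{-\delta/2}$ and $w_{st}$ is the centered version of $\vxi_s^\top\mH\vxi_t$. Now let each of $x_t$ and $y_t$ be a coordinate of $\vY_t$, a coordinate of $\vZ_t$, or the constant $1$, and let $0\le k\le k_0$. Adjoining the independent i.i.d.\ sequence $\{\vxi_t\}$ to $\{\vf_t\}$ preserves geometric mixing, so \ref{F:mix} applies to the centered products $x_{t+k}y_t$. By weak stationarity,
\[
\frac1{n-k}\sum_{t\le n-k}x_{t+k}y_t-\Ee x_{1+k}y_1\prec n^{-1/2}.
\]
This gives all five bounds, because centering at $\bar{\vY}$ changes the entries of $\widehat\Gamma$ by $O_\prec(n^{-1})$.
\end{proof}

\begin{lemma}[Two cancellations]\label{lem:cancel}
We have $\norm{\widehat\Gamma^\top\mQ\bm v}=\Op(p/\sqrt n)$ and $\sum_iX_i^2V_i=\Op(\gamma\sqrt p)$.
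\end{lemma}

\begin{proof}
Call an entry of a list of times \emph{isolated} if it is more than $k_0$ away from every other entry. A list of $2m$ times with no isolated entry splits into at most $m$ clusters of bounded diameter, so there are $O(n^m)$ such lists for fixed $m$. Suppose that variables $h_{\bm t}$, indexed by $m$-tuples of times, satisfy $\Ee h_{\bm t}^2\le Cp$, and that $\Ee h_{\bm t}h_{\bm t'}=0$ whenever the list $(\bm t,\bm t')$ has an isolated entry. Then
\begin{equation}\label{eq:count}
\Ee\Bigl(\sum_{\bm t}h_{\bm t}\Bigr)^2\le Cpn^m .
\end{equation}

For the first claim, put $b_t=n^{-1/2}\sum_sw_{st}=\vX^\top\vZ_t-p/\sqrt n$. Since $\vY_t^\top\mQ\bm v=\vX^\top\vZ_t$,
\begin{equation}\label{eq:Gv}
\widehat\Gamma_y(k)^\top\mQ\bm v=\frac1{n-k}\sum_{t\le n-k}(b_{t+k}-\bar b)(\vY_t-\bar{\vY}).
\end{equation}
Take $h_{st}=w_{s,t+k}\,y_t$, where either $y_t=Y_{tj}$ and $1\le k\le k_0$, or $y_t=1$ and $0\le k\le k_0$. Lemma~\ref{lem:entry} gives $\Ee h_{st}^2\le Cp$. If $s$ is isolated in $(s,t,s',t')$, then $h_{st}h_{s't'}$ is a linear form in $\vxi_s$ with coefficients independent of $\vxi_s$, so it has mean zero. If $t$ is isolated, the same holds with $\vxi_{t+k}$, and $s',t'$ are handled symmetrically. Hence \eqref{eq:count} yields
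\[
\Ee\Bigl(\frac1{n-k}\sum_{t\le n-k}b_{t+k}\,y_t\Bigr)^2\le\frac{Cp}n .
\]
Thus the average of $b_{t+k}\vY_t$ has norm $\Op(p/\sqrt n)$, while $\bar b$ and the average of $b_{t+k}$ are $\Op(\sqrt{p/n})$. Averages of $\vY_t$ have norm $\Op(\sqrt p)$. Multiplying out \eqref{eq:Gv} proves the claim.

For the second claim, $X_i^2=1+V_i+n^{-1}\sum_{s\ne t}Z_{si}Z_{ti}$ gives
\[
\sum_iX_i^2V_i=\frac1n\sum_tw_{tt}+\sum_iV_i^2+\frac1{n^2}\sum_{s\ne t}\sum_uh_{stu},\qquad
h_{stu}=\sum_iZ_{si}Z_{ti}(Z_{ui}^2-1).
\]
By independence over time, the first two terms are $\Op(\sqrt{p/n})$ and $\Op(p/n)$. In $h_{stu}$, one of $s,t$ differs from both other indices, say $s$. Conditioning on $\vZ_t$ and $\vZ_u$ gives
$\Ee h_{stu}^2\le\norm{\mR}\sum_i\Ee Z_{ti}^2(Z_{ui}^2-1)^2\le Cp$.
An isolated time contributes an independent centered factor to every monomial of $h_{stu}h_{s't'u'}$. So \eqref{eq:count} applies with $m=3$, and the third term is $\Op(\sqrt{p/n})$. Now use \eqref{eq:scales}.
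\end{proof}

\subsection{Loading-space perturbation}

\begin{lemma}[Projection error in $p+1$ directions]\label{lem:proj}
The matrix $\Delta=\widehat{\mP}-\mP$ satisfies $\norm{\Delta\ve_i}\prec\theta/\sqrt p$ and $\norm{\Delta\bm v}\prec\theta$.
\end{lemma}

\begin{proof}
We may assume $r\ge1$, since otherwise $\Delta=0$. The $r$th singular value of $\Gamma$ equals that of $W_f$, and Lemma~\ref{lem:entry} gives $\norm{\mE}_F\prec p/\sqrt n=\theta p^{1-\delta}$. By Weyl's inequality, $\widehat\lambda_r^{1/2}\ge cp^{1-\delta}$ with probability tending to one.

The matrix $\widehat\Gamma\widehat\Gamma^\top-\widehat\lambda_r\widehat{\mP}$ is positive semidefinite, so
$\norm{\widehat{\mP}\mQ\bm u}\le\widehat\lambda_r^{-1/2}\norm{\widehat\Gamma^\top\mQ\bm u}$
for every $\bm u\in\R^p$. Also $\widehat\Gamma^\top\mQ=\mE^\top\mQ$, because $\mQ\Gamma=0$. Since both $\mP$ and $\widehat{\mP}$ have rank $r$, it follows that
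\[
\norm{\widehat{\mQ}\mP}_F^2=r-\tr(\widehat{\mP}\mP)=\norm{\widehat{\mP}\mQ}_F^2\le\norm{\mE}_F^2/\widehat\lambda_r .
\]
The identity $\Delta=\widehat{\mP}\mQ-\widehat{\mQ}\mP$ now gives, simultaneously for all $\bm u$,
\begin{equation}\label{eq:direction}
\norm{\Delta\bm u}\le\widehat\lambda_r^{-1/2}\bigl\{\norm{\widehat\Gamma^\top\mQ\bm u}+\norm{\mE}_F\norm{\mA^\top\bm u}\bigr\}.
\end{equation}
For $\bm u=\ve_i$, the expression in braces is at most $\norm{\mE^\top\ve_i}+2\norm{\mE}_F\norm{\bm a_i}\prec\sqrt{p/n}$. For $\bm u=\bm v$, it is $O_\prec(p/\sqrt n)$, by Lemma~\ref{lem:cancel} and $\Ee\norm{\mA^\top\bm v}^2\le r\norm{\Cov(\bm v)}\le C$. Multiplying by $Cp^{\delta-1}$ finishes the proof.
\end{proof}

\subsection{Feasible-oracle replacement}

\begin{lemma}[Numerators]\label{lem:num}
We have $\widehat Z_{ti}-Z_{ti}\prec\theta$, $\ \widehat X_i^2-X_i^2\prec\theta$, and $\norm{\widehat{\vX}}^2-\norm{\vX}^2\prec\gamma\sqrt p$.
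\end{lemma}

\begin{proof}
Put $\bm L_t=\mD^{-1/2}\Delta\vY_t$, $\bm\ell=\sqrt n\,\bar{\bm L}$ and $\sigma_i=(\widehat d_i/D_{ii})^{1/2}$. Then
\begin{equation}\label{eq:exact}
\widehat Z_{ti}=\frac{Z_{ti}-L_{ti}}{\sigma_i},\qquad
\widehat X_i=\frac{X_i-\ell_i}{\sigma_i},\qquad
\sigma_i^2=\frac1n\sum_t(Z_{ti}-L_{ti})^2-\frac{(X_i-\ell_i)^2}n .
\end{equation}
By Lemma~\ref{lem:entry}, $Z_{ti}$ and $X_i$ are $O_\prec(1)$, while $\norm{\vY_t}$ and $\sqrt n\norm{\bar{\vY}}$ are $O_\prec(\sqrt p)$. The vector $\Ee\vY_1Z_{1i}=D_{ii}^{-1/2}\mSigma_\varepsilon\mQ\ve_i$ has bounded norm, so the same lemma gives $\norm{n^{-1}\sum_t\vY_tZ_{ti}}\prec1+\sqrt{p/n}$. As $\Delta$ is symmetric, Lemma~\ref{lem:proj} and the Cauchy--Schwarz inequality yield
\begin{gather}
L_{ti}\prec\theta,\qquad \ell_i\prec\theta,\qquad
\vX^\top\bm\ell=(\Delta\bm v)^\top\sqrt n\,\bar{\vY}\prec\theta\sqrt p,\label{eq:leak}\\
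\frac1n\sum_tL_{ti}Z_{ti}=D_{ii}^{-1/2}(\Delta\ve_i)^\top\frac1n\sum_t\vY_tZ_{ti}
\prec\frac\theta{\sqrt p}+\frac\theta{\sqrt n}\le\frac{2\gamma}{\sqrt p}.\notag
\end{gather}
Insert these bounds in \eqref{eq:exact} and recall that $n^{-1}\le\theta^2\le\gamma/\sqrt p$. We obtain $\sigma_i^2=1+V_i+O_\prec(\gamma/\sqrt p)$. In particular $\sigma_i^2-1\prec\theta$, so all $\sigma_i$ lie in $[1/2,2]$ with probability tending to one, and the first two claims follow from \eqref{eq:exact}.

Inverting gives $\sigma_i^{-2}=1-V_i+O_\prec(\gamma/\sqrt p)$. Since $\ell_i^2$ and $\ell_iV_i$ are $O_\prec(\theta^2)$,
\begin{equation}\label{eq:key}
\widehat X_i^2=X_i^2-2X_i\ell_i-X_i^2V_i+O_\prec(\gamma/\sqrt p).
\end{equation}
Sum over $i$, and apply \eqref{eq:leak} and Lemma~\ref{lem:cancel} to the two middle terms.
\end{proof}

\begin{lemma}[Denominator]\label{lem:den}
We have $\widehat\tau/\tau\to1$ in probability.
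\end{lemma}

\begin{proof}
Let $\mJ=\mI_n-\bm1\bm1^\top/n$ and $\mW=(w_{st})_{s,t\le n}$, and set
\[
\mN=n^{-1/2}(\vZ_1,\ldots,\vZ_n)\mJ,\qquad
\widehat{\mN}=n^{-1/2}(\widehat{\vZ}_1,\ldots,\widehat{\vZ}_n)\mJ .
\]
Then $\widehat{\mN}\widehat{\mN}^\top=\widehat{\mR}$ has trace $p$, and $\mJ$ is a projector of rank $n-1$ with $\widehat{\mN}\mJ=\widehat{\mN}$. Expanding the square shows that
\[
\widehat\tau=\Bigl\lVert\widehat{\mN}^\top\widehat{\mN}-\frac p{n-1}\mJ\Bigr\rVert_F^2 .
\]
Since $\mN^\top\mN=(p\mJ+\mJ\mW\mJ)/n$, the matrix inside this norm equals
\[
\frac{\mW}n+\frac{\mJ\mW\mJ-\mW}n-\frac{p\,\mJ}{n(n-1)}+\bigl(\widehat{\mN}^\top\widehat{\mN}-\mN^\top\mN\bigr).
\]
It suffices to show that the first term has Frobenius norm $\sqrt\tau\{1+\op(1)\}$ and that the other three have Frobenius norm $\op(\sqrt p)$.

For the first term, $\Ee w_{st}^2=\tau$ when $s\ne t$, and $\Ee w_{st}^4\le Cp^2$ for all $s,t$. Entries with disjoint index sets are independent, so $\norm{\mW}_F^2$ has variance at most $Cn^3p^2$. Hence $\norm{\mW}_F^2/n^2=\tau+\Op(p/\sqrt n)$.

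The second term has norm at most $2\norm{\mW(\mI_n-\mJ)}_F/n=2\norm{\mW\bm1}/n^{3/2}$. The entries within a row of $\mW$ are centered and uncorrelated, so $\Ee\norm{\mW\bm1}^2\le Cn^2p$ and this norm is $\Op(\sqrt{p/n})$. The third term has norm at most $p/n\le\gamma\sqrt p$.

For the last term, $\norm{\mN}^2\le(p+\norm{\mW}_F)/n=\Op(\sqrt p)$, and Lemma~\ref{lem:num} gives $\norm{\widehat{\mN}-\mN}_F\prec\theta\sqrt p$. Its norm is therefore at most
\[
2\norm{\mN}\norm{\widehat{\mN}-\mN}_F+\norm{\widehat{\mN}-\mN}_F^2
\prec p^{3/4}\theta+p\theta^2=(\gamma+\gamma^2)\sqrt p .\qedhere
\]
\end{proof}

\subsection{Oracle limits}

For $\bm z\in\R^p$, write
\[
M(\bm z)=\norm{\bm z}_\infty^2-2\log p+\log\log p,\qquad
S(\bm z)=\frac{\norm{\bm z}^2-p}{\sqrt{2\tau}} .
\]
Let $\vg\sim N_p(\bm0,\mI_p)$ and $\vG=\mB\vg\sim N_p(\bm0,\mR)$.

\begin{lemma}[Joint oracle limit]\label{lem:oracle}
The pair $(M(\vX),S(\vX))$ converges in distribution to the law with distribution function $F_G(x)\Phi(y)$.
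\end{lemma}

\begin{proof}
\emph{Reduction to $\vG$.} We have $\vX=\mB\bm\eta$, where the variables $\eta_j=n^{-1/2}\sum_t\xi_{tj}$ are independent. Only the law of $\vX$ matters here. So we may use \ref{F:skor}, independently for each $j$, to realize $\eta_j=\beta(\nu_n)/\sqrt n$ and $g_j=\beta(n)/\sqrt n$. The Burkholder--Davis--Gundy inequality with $h(s)=1_{\{s\le\nu_n\}}-1_{\{s\le n\}}$, followed by \ref{F:burk}, gives
\[
\norm{\eta_j-g_j}_{L^{2q}}^2\le C_qn^{-1}\norm{\nu_n-n}_{L^q}\le C_qn^{-1/2}.
\]
The first bound in \eqref{eq:forms} gives $X_i-G_i\prec n^{-1/4}$, and hence $M(\vX)-M(\vG)\prec n^{-1/4}$. The difference $\norm{\vX}^2-\norm{\vG}^2=(\bm\eta-\vg)^\top\mH(\bm\eta+\vg)$ has mean zero, so the second bound in \eqref{eq:forms} gives $S(\vX)-S(\vG)=\Op(n^{-1/4})$. It remains to treat $M=M(\vG)$ and $S=S(\vG)$.

\emph{The maximum.} We follow the comparison method of \citet{Ber64}. Fix $x$ and let $u=(2\log p-\log\log p+x)^{1/2}$. Mills' ratio gives $2p\{1-\Phi(u)\}\to\pi^{-1/2}e^{-x/2}$, so $\{2\Phi(u)-1\}^p\to F_G(x)$. We have $\sum_{i,j}|R_{ij}|\le p\sqrt\tau\le Cp^{3/2}$, and at most $16\tau\le Cp$ pairs have $|R_{ij}|>1/4$. Splitting the sum in \ref{F:comp} at $|R_{ij}|=1/4$ and using $e^{-u^2}=e^{-x}p^{-2}\log p$, we bound it by a constant times
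\[
\bigl(p^{3/2-8/5}+p^{1-2/(1+\varrho)}\bigr)\log p\to0 .
\]
Thus $\Pp(M\le x)\to F_G(x)$.

\emph{Normality and independence.} Let $\psi=\exp(\mathrm ixM+\mathrm iyS)$ and $\varphi(x,y)=\Ee\psi$. As a function of $\vg$, $\psi$ is bounded and locally Lipschitz, with a gradient of at most linear growth. Gaussian integration by parts for the vector field $\psi\mH\vg$ gives
\[
\sqrt{2\tau}\,\Ee(S\psi)=\Ee\{(\vg^\top\mH\vg-\tr\mH)\psi\}=\Ee\{(\mH\vg)^\top\nabla\psi\}.
\]
Because $\varrho<1$, the index $j$ maximizing $G_j^2$ is almost surely unique. Then $\nabla M=2G_j\mB^\top\ve_j$ and $\nabla S=2\mH\vg/\sqrt{2\tau}$. Using $\partial_y\varphi=\mathrm i\,\Ee(S\psi)$ and $\mB\mH\vg=\mR\vG$, we get
\[
\partial_y\varphi+y\varphi
=y\,\Ee\Bigl\{\Bigl(1-\frac{\norm{\mH\vg}^2}\tau\Bigr)\psi\Bigr\}
-x\sqrt{2/\tau}\;\Ee\{G_j(\mR\vG)_j\,\psi\}.
\]
The variable $\norm{\mH\vg}^2/\tau$ has mean one and variance $2\tr(\mH^4)/\tau^2\le C/p$. The coordinates of $\vG$ and $\mR\vG$ are centered Gaussian variables with bounded variances, so $\Ee(\norm{\vG}_\infty\norm{\mR\vG}_\infty)\le C\log p$. Consequently
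\[
\bigl|\partial_y\{e^{y^2/2}\varphi(x,y)\}\bigr|\le Ce^{y^2/2}\,\frac{|y|+|x|\log p}{\sqrt p}.
\]
Integrating from $0$ to $y$ shows that $\varphi(x,y)-e^{-y^2/2}\,\Ee e^{\mathrm ixM}\to0$ for all $x,y$. The limit of $M$ and L\'evy's continuity theorem complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}}

\begin{proof}
Recall that $\tau\asymp p$, and note that $(n-1)p/(n-3)-p=O(p/n)=o(\sqrt p)$. Lemma~\ref{lem:num} therefore gives
\[
T_M=M(\vX)+\op(1),\qquad T_S=(\tau/\widehat\tau)^{1/2}\{S(\vX)+\op(1)\}.
\]
The joint limit follows from Lemmas~\ref{lem:den} and~\ref{lem:oracle} and Slutsky's theorem. By continuous mapping, $(\widehat p_M,\widehat p_S)$ converges to a pair of independent uniform variables, and $T_C$ converges to the average of two independent standard Cauchy variables. That average has characteristic function $(e^{-|t|/2})^2=e^{-|t|}$, so it is standard Cauchy.
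\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai and Saranadasa(1996)]{BS96}
Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statist. Sinica 6, 311--329.

\bibitem[Berman(1964)]{Ber64}
Berman, S.M., 1964. Limit theorems for the maximum term in stationary sequences. Ann. Math. Statist. 35, 502--516.

\bibitem[Cai et~al.(2014)]{CLX14}
Cai, T.T., Liu, W., Xia, Y., 2014. Two-sample test of high dimensional means under dependence. J. R. Stat. Soc. Ser. B 76, 349--372.

\bibitem[Chen et~al.(2024)]{CFL24}
Chen, D., Feng, L., Liang, D., 2024. Asymptotic independence of the quadratic form and maximum of independent random variables with applications to high-dimensional tests. Preprint version: arXiv:2204.08628.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. 41, 2786--2819.

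\bibitem[Doukhan(1994)]{Dou94}
Doukhan, P., 1994. Mixing: Properties and Examples. Lecture Notes in Statistics 85, Springer.

\bibitem[Feng et~al.(2024)]{FJLL24}
Feng, L., Jiang, T., Li, X., Liu, B., 2024. Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. Statist. Sinica 34. arXiv:2205.01638.

\bibitem[Hall and Heyde(1980)]{HH80}
Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press.

\bibitem[Jiang et~al.(2025)]{JZL25}
Jiang, Q., Zhu, J., Li, Z., 2025. On eigenvalues of a renormalized sample correlation matrix. arXiv:2505.08210.

\bibitem[Jiang and Li(2021)]{JL21}
Jiang, T., Li, P., 2021. Mean test with fewer observation than dimension and ratio unbiased estimator for correlation matrix. arXiv:2108.06892.

\bibitem[Lam and Yao(2012)]{LY12}
Lam, C., Yao, Q., 2012. Factor modeling for high-dimensional time series: inference for the number of factors. Ann. Statist. 40, 694--726.

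\bibitem[Lam et~al.(2011)]{LYB11}
Lam, C., Yao, Q., Bathia, N., 2011. Estimation of latent factors for high-dimensional time series. Biometrika 98, 901--918.

\bibitem[Leadbetter et~al.(1983)]{LLR83}
Leadbetter, M.R., Lindgren, G., Rootz\'en, H., 1983. Extremes and Related Properties of Random Sequences and Processes. Springer.

\bibitem[Liu and Xie(2020)]{LX20}
Liu, Y., Xie, J., 2020. Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. J. Amer. Statist. Assoc. 115, 393--402.

\bibitem[Pimentel(2022)]{Pim22}
Pimentel, L.P.R., 2022. Integration by parts and the KPZ two-point function. Ann. Probab. 50, 1755--1780.

\bibitem[Revuz and Yor(1999)]{RY99}
Revuz, D., Yor, M., 1999. Continuous Martingales and Brownian Motion, 3rd ed. Springer.

\bibitem[Shi(2026)]{Shi26}
Shi, H., 2026. A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351.

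\bibitem[Srivastava and Du(2008)]{SD08}
Srivastava, M.S., Du, M., 2008. A test for the mean vector with fewer observations than the dimension. J. Multivariate Anal. 99, 386--402.

\bibitem[Tudor(2023)]{Tud23}
Tudor, C.A., 2023. Multidimensional Stein method and quantitative asymptotic independence. arXiv:2302.09946.

\bibitem[Wang et~al.(2026)]{WHF26}
Wang, J., Huang, X., Feng, L., 2026. Factor-adjusted location tests for high-dimensional time series. arXiv:2608.08483.

\bibitem[Wedin(1972)]{Wedin72}
Wedin, P.-\AA., 1972. Perturbation bounds in connection with singular value decomposition. BIT 12, 99--111.

\end{thebibliography}

\end{document}
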